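# Embedding from Neighbors: Recovering Points and Density from Unweighted Graphs of Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unweighted $k$-nearest neighbor graph records which points are close to each point, but contains no distances. A basic question in ordinal embedding is how large $k$ must be for this graph to reveal $n$ random points in $\mathbb R^d$ and their density. Existing guarantees need $k\gg n^{2/(d+2)}$, although experiments suggest that far smaller degrees suffice. We show that polylogarithmic degree is enough in every dimension $d\ge2$. Our estimator runs in polynomial time and uniformly recovers the points up to a similarity, and the density up to a constant factor. It averages many weak local measurements, taken in a way that decouples their noise from the geometry used to orient them. We also show that the restriction on the dimension is necessary: on the line, no estimator is consistent when $k=o(n^{1/6})$.

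## 1 Introduction

Most methods of geometric data analysis start from coordinates or distances. Often we know much less: for each of the points $X_1,\dots,X_n$, we see only the unordered set of its $k$ nearest neighbors. The task of recovering the points from this directed graph is known as *local ordinal embedding*. It arises in several settings.

**Example 1: Recommendation Lists.** A retailer displays a few similar products next to each item, but does not publish its similarity scores.

**Example 2: Sensor Localization.** A sensor can report which of its peers have the strongest signals, even when signal strength cannot be calibrated to distance.

Every vertex has out-degree $k$, so dense and sparse regions look almost the same. The local trace of the density is a slight excess of edges pointing from sparse regions to dense ones. Its relative size is $(k/n)^{1/d}$, while the sampling noise in a neighborhood has relative size $k^{-1/2}$. Existing analyses need the first quantity to dominate the second, that is, $k\gg n^{2/(d+2)}$. In the plane this means more than $\sqrt n$ neighbors per point. To our knowledge, it has been open whether recovery is possible with subpolynomial degree.

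### 1.1 Our Contributions

Let the points be i.i.d. with density $p=e^f$. Since similarities preserve the graph, we measure error by
$$\mathrm{err}_f=\inf_{a\in\mathbb R}\max_i|\hat f_i-f(X_i)-a|,\qquad \mathrm{err}_X=\inf_{S}\max_i|S(\hat X_i)-X_i|,$$
where $S$ ranges over similarities of $\mathbb R^d$.

- For $d\ge2$, we give a polynomial-time estimator for which both errors tend to zero whenever $\mathrm{polylog}(n)\le k\le n/\mathrm{polylog}(n)$ (Theorem 1).
- For $d=1$, we show that neither error can tend to zero if $k=o(n^{1/6})$ (Theorem 2). Polylogarithmic degree therefore suffices exactly when $d\ge2$.

### 1.2 Related Work

Kleindessner and von Luxburg (2014) proved that ordinal embedding is consistent when all distance comparisons are available. Arias-Castro (2017) and Ellenberg and Jain (2019) gave rates. Jain et al. (2016) treated noisy triplets, and Coda and Arias-Castro (2026) treated the sphere. These results use comparisons between distant points.

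For unweighted neighbor graphs, Alamgir and von Luxburg (2012) showed that shortest paths converge to the metric $p^{1/d}|dx|$. This metric does not determine $p$, since it is unchanged when the distribution is pushed forward by a conformal map. Von Luxburg and Alamgir (2013) proposed to estimate derivatives of $\log p$ from asymmetries in edge counts and to integrate them along paths. We follow that plan. Terada and von Luxburg (2014) used it to argue that $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ suffices for embedding.

Hashimoto et al. (2015) reached the same threshold through random walks, and reported good empirical results at degree $\log n$. Cucuringu and Woodworth (2015) gave a practical method that aligns local patches. Arias-Castro (2017) proved consistency for $k\gg\sqrt{n\log n}$ when all comparisons within neighborhoods are also observed.

Two other ingredients are borrowed. Estimating short distances from common neighbors is standard for geometric graphs (Sarkar et al., 2010; Dani et al., 2022). Summing small rotations over dyadic scales is a classical device for near-isometries (John, 1961).

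Section 2 presents the estimator, Section 3 the lower bound, and Section 4 some remaining questions. Complete proofs are in the Appendix.

## 2 Recovery in Two or More Dimensions

### 2.1 Background and Problem Setup

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $C^2$ boundary. The points are i.i.d. with density $p=e^f$ on $\Omega$, where $f\in C^2(\overline\Omega)$. We identify vertices with points. Let $N(x)$ be the set of the $k$ nearest neighbors of $x$, and let $A_{xy}=\mathbb 1\{y\in N(x)\}$. The estimator sees only $A$ and $d$.

We write $B(x,s)$ for a closed ball and $v_d$ for the volume of the unit ball. The typical neighbor radius at $x$ is $\varrho(x)=(k/(nv_dp(x)))^{1/d}$. Our parameters are
$$\Lambda=\big\lfloor\min(k,n/k)^{1/(5d^3)}\big\rfloor,\qquad r=(k/n)^{1/d},\qquad \theta=\Lambda^{-d-6},\qquad L=\Lambda^{-4}/r .$$

### 2.2 Algorithm and Analysis

The estimator has three components.

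**Steps.** Let $V(s)=\mathrm{vol}(B(0,1)\cap B(se_1,1))/v_d$ for $s\in[0,2]$. For $y\in N(x)$, let $D(x,y)$ be $V^{-1}(|N(x)\cap N(y)|/k)$, rounded to a multiple of $1/k$. This estimates $|x-y|/\varrho(x)$.

We call $(x,y)$ a *step*, with *head* $y$, if $y\in N(x)$ and $1/8\le D(x,y)\le3/8$. Let $\Delta$ be the shortest-path distance along steps, with lengths $D$. We call the shortest paths *geodesics*.

**Probes.** A probe is a walk that goes almost straight, with a little randomness. From $(x,y)$ it moves to $(y,z)$, where $z$ is uniform in
$$\Gamma(x,y)=\{z\in N(x)\cap N(y):\ |D(y,z)-\tfrac14|\le\theta,\ \ D(x,z)\ge D(x,y)+D(y,z)-\theta^2\}.$$
After $\Lambda$ moves it evaluates, at its final pair, the *reading*
$$T(x,y)=k^{-2}\sum_{i\in N(x)}\sum_{j\in N(y)}(A_{ij}-A_{ji}).$$
A probe that gets stuck returns zero. Let $H(x,y)$ be the expected result of a probe started at $(x,y)$. It is a function of the graph, computable by dynamic programming.

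**Links.** A pair $(o,q)$ is a *link* if both $\Delta(o,q)$ and $\Delta(q,o)$ lie in $[L,2L]$. Let $\mathcal T=\{3L+j\Lambda: j\in\mathbb Z,\ 0\le j<L/\Lambda\}$. A step $(x,y)$ is *launched at time* $t\in\mathcal T$ if

- $t-12\le\Delta(o,y)\le t$, and
- it is the last step of a geodesic from $o$ that visits some $w$ with $\Delta(q,w)\le L/\Lambda$.

Let $\Pi_t$ be the set of heads of these steps. For $y\in\Pi_t$, let $H_y$ be the average of $H(x,y)$ over the launched steps with head $y$. Let $M(o,q)$ be the average of $H_y$ over $y\in\bigcup_t\Pi_t$. We estimate $f(q)-f(o)$ by
$$J(o,q)=\Delta(o,q)\,\frac{M(o,q)-M(q,o)}{2\kappa},\qquad \kappa=\mathbb E\big[\omega_1V(|\omega-e_1/4|)\big],$$
where $\omega$ is uniform on the unit sphere. We have $\kappa>0$ because $V(|\omega-e_1/4|)$ increases with $\omega_1$.

> **Algorithm 1: Probe and Integrate**
>
> **Input:** the graph $A$ and the dimension $d$.
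>
> 1. Flag the vertices of in-degree at most $(1-1/\Lambda)k$. Let $h(x)$ be the undirected hop distance from $x$ to the flagged set. Call $x$ *core* if $h(x)>\Lambda L$, and *inner* if $h(x)>\Lambda^2L$.
> 2. Choose a root that maximizes $h$. For each inner $x$, join the root to $x$ by the fewest possible links between core vertices. Let $\hat f_x$ be the sum of $J$ along these links.
> 3. Give each step $(x,y)$ between core vertices the weight $D(x,y)e^{-\hat f_x/d}$. Compute the weighted distances between inner vertices, and convert them to inner products by polarization.
> 4. Choose inner vertices $z_0,\dots,z_d$ that maximize the determinant of the estimated Gram matrix $\hat G$ of $(z_j-z_0)_{j=1}^d$. For inner $x$, set $\hat X_x=\hat G^{-1/2}\hat g_x$, where $\hat g_x$ estimates $(\langle x-z_0,z_j-z_0\rangle)_{j=1}^d$.
> 5. Every other vertex copies the estimates of a nearest inner vertex in hop distance.
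>
> **Output:** $(\hat f_x,\hat X_x)$ for all vertices $x$.

**Theorem 1.** *Let $d\ge2$ and $(\log n)^{11d^3}\le k\le n/(\log n)^{11d^3}$. There are constants $C,c,n_0>0$, depending only on $(d,\Omega,f)$, such that for $n\ge n_0$, with probability at least $1-e^{-c\log^2n}$, Algorithm 1 satisfies*
$$\mathrm{err}_f+\mathrm{err}_X\le C\min(k,n/k)^{-1/(5d^3)}.$$
*For fixed $d$, its running time is polynomial in $n$.*

**Remarks:** (1) A graph with $n\,\mathrm{polylog}(n)$ edges determines every point, including those near the boundary, up to vanishing error.

(2) If $k=n^a$ for any fixed $a\in(0,1)$, the error is polynomially small.

(3) Ranked neighbor lists determine the graph, so the theorem also applies to them. It concerns our estimator, and makes no claim about an arbitrary configuration that realizes the graph.

**Proof Sketch.** A reading taken in direction $u$ has mean about $\kappa\varrho\langle\nabla f,u\rangle$, which is of order $r$. Its noise is about $k^{-1/2}$. Averaging over roughly $r^{-d}$ separate locations would reduce the noise below $r$ when $d\ge2$.

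The difficulty is that the locations and directions must be inferred from the same graph. Their errors are correlated with the readings. The resulting bias can be inverse polylogarithmic, whereas the signal is inverse polynomial.

We remove this bias in two stages. First, probes leave from the front of a shortest-path search, and the region ahead of that front is still unexplored. Second, a probe forgets its starting environment exponentially fast. Its bias is therefore one constant $\beta$, up to an error of $O(r/\Lambda)$, and $\beta$ cancels in $M(o,q)-M(q,o)$. The remaining noise forms a martingale as the front advances. Appendix A.1 gives the full proof. ∎

## 3 Lower Bound on the Line

On the line there are too few separate locations for this averaging to succeed. The next result shows that every estimator faces an obstruction.

**Theorem 2.** *Let $\Omega=(0,1)$ and $p_s(x)\propto e^{-sx}$. If $k=o(n^{1/6})$, then every estimator based on the graph satisfies*
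$$\sup_{s\in[0,1]}\mathbb P_s(\mathrm{err}_X>1/100)\ge\tfrac12-o(1).$$
*The same holds for $\mathrm{err}_f$.*

**Proof Sketch.** Away from near-ties, we can slightly dilate everything to the right of a given point without changing the graph. Integrating by parts along these dilations replaces the score of a slowly varying density by a sum of small local terms. This bounds the total variation distance between two graph laws by $Ck^3/\sqrt n$. Appendix A.2 gives the full proof. ∎

## 4 Discussion

In two or more dimensions, a neighbor graph of polylogarithmic degree determines the geometry of the sample. On the line, polynomial degree is necessary. Three questions remain.

**The smallest degree:** Our exponents are large and have not been optimized. We do not reach $k\asymp\log n$, and we do not claim that the error rate is optimal.

**The threshold on the line:** Theorem 2 leaves a gap between $n^{1/6}$ and the degree of about $n^{2/3}$ used in earlier work.

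**Undirected graphs:** Our readings use edge directions. We do not know whether polylogarithmic degree suffices after the graph is symmetrized.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 1

Throughout, $n$ is large, and the constants $C,c>0$ depend only on $(d,\Omega,f)$. Put $\varepsilon=\Lambda^2(k^{-1/2}+r)$. Since $k^{-1/2}$ and $r$ are both at most $\Lambda^{-5d^2}$, we have
$$\Lambda\ge\log^2n,\qquad \varepsilon\le2\Lambda^{-2}\theta^d,\qquad L\ge\Lambda^{16}.\tag{1}$$
In particular, $e^{-c\Lambda}$ absorbs any power of $n$.

We replace the sample by a Poisson process $\eta$ of intensity $np$, keeping the parameters unchanged. Conditioning on $|\eta|=n$ multiplies failure probabilities by at most $C\sqrt n$. All configurations below have distinct pairwise distances, as is almost surely the case.

Let $\mathcal G$ be the event that $|\eta(E)-n\int_Ep|\le\varepsilon k/4$ for every intersection $E$ of two balls of radius at most $2\max\varrho$. By Lemma 10, $\mathbb P(\mathcal G^c)\le e^{-4\Lambda}$, even if two fixed points are added to $\eta$.

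Let $\lambda=k/v_d$. A configuration is *regular* on a ball $B$ if
$$|\eta(E)-\lambda\,\mathrm{vol}(E)|\le\varepsilon k$$
for every intersection $E$ of two balls of radius at most 2 contained in $B$. It is *strongly regular* if this holds with $\varepsilon k/2$.

Working *in the units of $y$* means moving $y$ to the origin and dividing lengths by $\varrho(y)$. If $B(y,\Lambda\varrho(y))\subset\Omega$, the intensity on $B(0,\Lambda)$ becomes $\lambda e^g$, where $g(z)=f(y+\varrho(y)z)-f(y)$ satisfies
$$g(0)=0,\qquad|\nabla g|\le Cr,\qquad\|\nabla^2g\|\le Cr^2.\tag{2}$$
Since $r\Lambda=o(\varepsilon)$, the event $\mathcal G$ implies strong regularity on this ball.

Call $o$ *deep* if $B(o,20L\varrho(o))\subset\Omega$. The *direction* of a pair $(x,y)$ is $(y-x)/|y-x|$. The theorem rests on three lemmas.

**Lemma 3.** *On $\mathcal G$, every ball $B(z,\theta\varrho(z))$ with $z\in\overline\Omega$ contains a vertex. The hop distance between vertices $x,y$ lies between $c|x-y|/r$ and $C|x-y|/r+C$. Moreover,*
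$$c\,\mathrm{dist}(x,\partial\Omega)-C\Lambda r\le rh(x)\le C\,\mathrm{dist}(x,\partial\Omega)+Cr.$$

**Lemma 4.** *On $\mathcal G$, let $o$ be a deep vertex, and work in the units of $o$.*

*(a) For vertices $z,z'\in B(o,6L)$,*
$$(1-C\Lambda^{-4})|z-z'|\le\Delta(z,z')\le\max\{(1+C\Lambda^{-4})|z-z'|,\,4\}.$$

*Suppose also that $\Delta(o,q)\in[L,2L]$ and $t\in\mathcal T$. Let $e$ be the direction of $(o,q)$.*

*(b) Every step launched at time $t$ has direction $e+O(1/\Lambda)$, and $|\Pi_t|\ge ck(L/\Lambda)^{d-1}$.*

*(c) If $(x,y)$ is launched at time $t$ with direction $u$, then no vertex $v$ with $\Delta(o,v)\le t$ is within distance 11 of the segment $[y+29u,\,y+\Lambda u]$.*

**Lemma 5.** *There is a number $\beta=\beta(n,k,d)$ with the following property. With probability at least $1-e^{-c\Lambda}$, all vertices $o,q$ with $o$ deep and $\Delta(o,q)\in[L,2L]$ satisfy*
$$M(o,q)=\beta+\kappa\varrho(o)\langle\nabla f(o),e\rangle+O(r/\Lambda),$$
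*where $e$ is the direction of $(o,q)$.*

We first deduce the theorem from these lemmas.

*Position of the vertices.* By Lemma 3, core vertices are at distance at least $c\Lambda^{-3}$ from $\partial\Omega$, so they are deep. Vertices at distance at least $C\Lambda^{-3}$ are core. The same two bounds hold for inner vertices, with $\Lambda^{-2}$ in place of $\Lambda^{-3}$. The distance to the boundary is concave on $\Omega$. Hence all vertices within $Cr$ of a segment joining two inner vertices are core.

*The density.* For a link between core vertices, $|q-o|=O(\Lambda^{-4})$. Apply Lemma 5 in both directions and use Lemma 4(a). This gives
$$J(o,q)=\Delta(o,q)\big(\varrho(o)\langle\nabla f(o),e\rangle+O(r/\Lambda)\big)=f(q)-f(o)+O(\Lambda^{-5}).$$

Any two inner vertices are joined by $O(\Lambda^4)$ such links. To see this, measure the segment between them in the metric $|dz|/\varrho(z)$. If its length is at least $10L$, cut it into pieces with lengths in $[1.25L,1.5L]$, move the cut points to nearest vertices, and use Lemma 4(a). Otherwise, pass through a third inner vertex far from both.

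The root is inner. It follows that $\hat f_x=f(x)-f(\text{root})+O(1/\Lambda)$ for inner $x$.

Step 3 also needs $\hat f$ at core vertices that are not inner. For these we use the copied values of Step 5, which are available once Step 2 is complete. By convexity, every vertex is within $C\Lambda^{-2}$ of an inner vertex. By Lemma 3, the vertex it copies is then also within $C\Lambda^{-2}$. So the estimate of $f$ holds at all vertices, and $\mathrm{err}_f=O(1/\Lambda)$.

*The points.* Since $\varrho\propto e^{-f/d}$, Lemma 6(a) below shows that each weight in Step 3 equals $s|x-y|(1+O(1/\Lambda))$ for one common $s>0$. Rescale so that $s=1$. Following a straight segment by steps, as in the proof of Lemma 4(a), shows that all distances between inner vertices are estimated with error $O(1/\Lambda)$. The same then holds for inner products.

Some simplex of inner vertices has volume at least $c$, so the chosen simplex also has volume bounded below. Let $Z$ have columns $z_j-z_0$. Then
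$$\hat X_x=(Z^\top Z)^{-1/2}Z^\top(x-z_0)+O(1/\Lambda),$$
and $(Z^\top Z)^{-1/2}Z^\top$ is orthogonal. Copying adds $O(\Lambda^{-2})$, so $\mathrm{err}_X=O(1/\Lambda)$.

Finally, the algorithm consists of shortest-path computations, $\Lambda$ transitions of a Markov chain on at most $n^2$ states, and a search over $n^{d+1}$ simplices. ∎

#### A.1.1 Local Estimates

For arbitrary points $a,b\in\mathbb R^d$, define the *ideal reading*
$$T^*(a,b)=k^{-2}\sum_{i\in\eta\cap B(a,1)}\ \sum_{j\in\eta\cap B(b,1)}(A_{ij}-A_{ji}).$$

**Lemma 6.** *Let $\eta$ be regular on $B(y,4)$.*

*(a) Every vertex in $B(y,2)$ has neighbor radius $1+O(\varepsilon)$. If $z,z'$ are such vertices and $z'\in N(z)$, then $D(z,z')=|z-z'|+O(\varepsilon)$.*

*Suppose also that $x,y\in\eta$ and $1/9\le|x-y|\le2/5$. Let $u$ be the direction of $(x,y)$. Then $\Gamma(x,y)$ and $T(x,y)$ are determined by $\eta\cap B(y,4)$, and the following hold.*

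*(b) $\eta\cap B(y+u/4,\theta/4)\subset\Gamma(x,y)\subset B(y+u/4,4\theta)$.*

*(c) $|T(x,y)|\le C\varepsilon$. If $|a-x|,|b-y|\le\delta$ with $\varepsilon\le\delta\le1/10$, then $|T(x,y)-T^*(a,b)|\le C\delta\varepsilon$.*

**Proof.** A ball of radius $s\le2$ in $B(y,4)$ contains $(s^d\pm\varepsilon)k$ points. This gives the neighbor radii and the claim of locality. It also gives $|N(z)\cap N(z')|/k=V(|z-z'|)+O(\varepsilon)$. Since $V'$ is bounded away from zero on $[0,3/2]$, part (a) follows.

For (b), let $|z-y|=1/4+O(\theta)$, and let $u'$ be the direction of $(y,z)$. Then
$$|x-y|+|y-z|-|x-z|=\frac{|x-y||y-z||u-u'|^2}{|x-y|+|y-z|+|x-z|}\in\Big[\frac{|u-u'|^2}{27},\frac{|u-u'|^2}{6}\Big].$$
By (1), $\varepsilon=o(\theta^2)$. So $z\in\Gamma(x,y)$ forces $|u-u'|\le6\theta$, which gives the second inclusion. If $|z-y-u/4|\le\theta/4$, then $|u-u'|\le2\theta$, which gives the first.

For (c), $A_{ij}\ne A_{ji}$ only if $|i-j|$ lies between the two neighbor radii, so that $|i-j|=1+O(\varepsilon)$. Each point has at most $C\varepsilon k$ such partners. This bounds $T$. The index sets in $T$ and $T^*$ differ in at most $C\delta k$ points, which bounds the difference. ∎

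#### A.1.2 Proof of Lemma 3

Let $z\in\overline\Omega$ and $\theta\le s\le2$. On $\mathcal G$, smoothness of the boundary and (1) show that $B(z,s\varrho(z))$ contains between $(\frac12-o(1))s^dk$ and $(1+o(1))s^dk$ vertices. This proves the first claim. It also shows that the neighbor radius of a vertex $z$ lies between $(1-o(1))\varrho(z)$ and $(2^{1/d}+o(1))\varrho(z)$. The bounds on hop distance follow by convexity.

If $B(y,\Lambda\varrho(y))\subset\Omega$, Lemma 6(a) gives $y$ in-degree $(1+O(\varepsilon))k$. So flagged vertices are within $C\Lambda r$ of the boundary.

Conversely, work in the units of a boundary point, with $\Omega\subset\{z_1>0\}$. Take a vertex $y$ with $|y|\le\theta$. Its in-neighbors lie in $B(0,2^{1/d}+o(1))$, which contains at most $(1+o(1))k$ vertices.

Put $\alpha=(2^{1/d}-1)/4$. The sub-ball $B((1+2\alpha)e_1,\alpha)$ contains at least $ck$ vertices. They have neighbor radius $1+o(1)$ and lie at distance at least $1+\alpha-\theta$ from $y$, so none is an in-neighbor. Hence $y$ is flagged. Every boundary point is therefore within $Cr$ of a flagged vertex, and the bounds on $h$ follow. ∎

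#### A.1.3 Proof of Lemma 4

**Part (a).** On $B(o,20L)$ we have $\varrho/\varrho(o)=1+O(\Lambda^{-4})$. By Lemma 6(a), every step starting in $B(o,19L)$ has $D(x,y)=(1+O(\Lambda^{-4}))|x-y|$. A path from $B(o,6L)$ that leaves $B(o,19L)$ has length more than $12L$. These two facts give the lower bound. They also show that paths from $o$ of length at most $5L$ stay in $B(o,6L)$.

If $|z-z'|\ge1$, divide the segment into equal pieces of length in $[1/5,1/4]$, and move the cut points by at most $2\theta$ to vertices. The result is a path of steps with length $(1+O(\Lambda^{-4}))|z-z'|$. If $|z-z'|<1$, pass through a vertex at distance about $3/2$ from both.

**Straightness.** Let $z,w,z'$ lie in this order on a geodesic in $B(o,6L)$, with $\Delta(z,z')\ge5$. Let $\phi_1,\phi_2$ be the angles that $w-z$ and $z'-w$ make with $z'-z$. By (a),
$$|w-z|(1-\cos\phi_1)+|z'-w|(1-\cos\phi_2)=|w-z|+|z'-w|-|z'-z|\le C\Lambda^{-4}\Delta(z,z').\tag{3}$$
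So a piece that has a constant fraction of the total length makes an angle $O(\Lambda^{-2})$ with $z'-z$.

Let $(x,y)$ be the last step of a geodesic from $o$ with $L\le\Delta(o,y)\le5L$. Set $z_0=x$. Going backwards along the geodesic, choose $z_j$ with $\Delta(z_j,y)\in[2^{j+2},2^{j+2}+1]$ for as long as possible, and end the sequence with $o$. By (3), consecutive vectors $y-z_j$ make an angle $O(\Lambda^{-2})$. There are $O(\log n)=O(\Lambda^{1/2})$ of them, so
$$\frac{y-x}{|y-x|}=\frac{y-o}{|y-o|}+O(\Lambda^{-3/2}).\tag{4}$$

**Part (b).** If a geodesic to $y\in\Pi_t$ visits $w$ with $\Delta(q,w)\le L/\Lambda$, then $(o,w)$ has direction $e+O(1/\Lambda)$. The first claim follows from (3) and (4).

Conversely, suppose that $t-12\le\Delta(o,y)\le t$ and that $y-o$ makes an angle at most $1/(8\Lambda)$ with $e$. On a geodesic to $y$, take $w$ with $|\Delta(o,w)-|q-o||\le1$. By (a) and (3), $|w-q|\le L/(2\Lambda)$. Hence $y\in\Pi_t$.

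Choose $c(L/\Lambda)^{d-1}$ rays from $o$, within angle $1/(10\Lambda)$ of $e$ and with pairwise angles at least $10/L$. Follow each ray in unit increments, taking a nearest vertex each time. By (a), $\Delta(o,\cdot)$ changes by at most 4 per increment, so it lies in $[t-8,t-4]$ at one of these vertices. At least $ck$ vertices are within distance 1 of that vertex, and all belong to $\Pi_t$. Different rays give disjoint sets.

**Part (c).** Suppose that $\Delta(o,v)\le t$ and $|v-y-su|\le11$ with $29\le s\le\Lambda$. On a geodesic from $o$ to $v$, take $w$ with $\Delta(w,v)\in[s,s+1]$. The steps from $w$ to $v$ lie within $3\Lambda$ of $y$. By (4), their directions are $u+O(\Lambda^{-3/2})$.

Thus $|v-w-su|\le1+o(1)$, so $|w-y|\le13$. Then
$$\Delta(o,y)\le\Delta(o,w)+14\le t-s+14<t-12,$$
which contradicts the definition of a launched step. ∎

#### A.1.4 The Mean of a Probe

We first compute the mean of the ideal reading.

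**Lemma 7.** *Let $g$ satisfy (2) on $B(0,\Lambda)\supset B(b,4)$, and let $b-a=u/4$ with $|u|=1$. If $\eta$ is Poisson with intensity $\lambda e^g$ on $B(b,4)$, then*
$$\mathbb E\,T^*(a,b)=\kappa\langle\nabla g(0),u\rangle+O(r\varepsilon).$$

**Proof.** Let $\mu(x,s)=\lambda\int_{B(x,s)}e^g$. Let $\psi$ be the density of the logarithm of a Gamma$(k,1)$ variable. Given points at $x$ and $y$ with $|x-y|=s$, the edge $x\to y$ is present with probability
$$\mathbb P\big(\mathrm{Poisson}(\mu(x,s))<k\big)=\int_{\log\mu(x,s)}^\infty\psi .$$
By the Mecke formula,
$$\mathbb E\,T^*=v_d^{-2}\int_{B(a,1)}\int_{B(b,1)}e^{g(x)+g(y)}\log\frac{\mu(y,s)}{\mu(x,s)}\int_0^1\psi(m_\tau)\,d\tau\,dy\,dx,$$
where $m_\tau=(1-\tau)\log\mu(x,s)+\tau\log\mu(y,s)$. By (2), the exponential factor is $1+O(r\Lambda)$, and the logarithm is $\langle\nabla g(0),y-x\rangle+O(r^2\Lambda)$.

Write $y=x+s\omega$, where $s\le9/4$, and fix $x,\omega,\tau$. Then
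$$m_\tau=\log k+d\log s+O(r\Lambda),\qquad \partial_sm_\tau=d/s+O(r).$$
By the Chernoff bound, $\psi$ has mass at most $e^{-\Lambda}$ outside $[\log k-c\varepsilon,\log k+c\varepsilon]$. So the measure $\psi(m_\tau)\,ds$ has mass $1/d+O(\varepsilon)$ on $\{|s-1|\le\varepsilon\}$, and mass $O(e^{-\Lambda})$ elsewhere.

For $|s-1|\le\varepsilon$, replacing $s$ by 1 in the constraint $x+s\omega\in B(b,1)$ affects a set of $x$ of volume $O(\varepsilon)$. Therefore
$$\mathbb E\,T^*=\frac1{d\,v_d^2}\int_{S^{d-1}}v_dV(|\omega-u/4|)\,\langle\nabla g(0),\omega\rangle\,d\omega+O(r\varepsilon).$$
The sphere has area $d\,v_d$, and rotational symmetry finishes the proof. ∎

For the analysis we use a *guarded* probe. It stops and returns zero as soon as $\eta$ fails to be regular on the ball of radius 4 around its current head. For a pair with $1/9\le|x-y|\le2/5$ and direction $u$, let $\tilde H_j(x,y;\eta)$ be its expected result after $j\le\Lambda$ moves.

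By Lemma 6(b), each move changes the direction by $O(\theta)$. So the successive heads satisfy
$$|y_i-y-iu/4|\le C\Lambda^2\theta=o(1).\tag{5}$$
Hence $\tilde H_j$ depends only on the points within distance 5 of $[y,y+ju/4]$. It is invariant under isometries, and $|\tilde H_j|\le C\varepsilon$.

The *tube* of $(x,y)$ is the set of points within distance 7 of $[y+30u,\,y+\Lambda u/2]$. A *start* $\mathfrak s=(U,\zeta,x,y)$ consists of

- a closed set $U$ that is disjoint from this tube, and
- a finite configuration $\zeta\subset U$ that contains $x$ and $y$, where $1/9\le|x-y|\le2/5$.

Its *completion* is the union of $\zeta$ and a Poisson process of constant intensity $\lambda$ on $U^c$. The start is *good* if its completion is regular on $B(y,\Lambda)$ with probability at least $1-e^{-\Lambda}$. Let $F_j(\mathfrak s)$ be the mean of $\tilde H_j$ over the completion.

The next lemma says that a probe forgets its start.

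**Lemma 8.** *There is $\beta=\beta(n,k,d)$ such that $|F_\Lambda(\mathfrak s)-\beta|\le e^{-c\Lambda}$ for all good starts $\mathfrak s$.*

**Proof.** Let $\ell=120$. If the guarded probe survives $\ell$ moves and arrives at $(x',y')$, put
$$\mathfrak s'=\big(B(y',6),\ \eta\cap B(y',6),\ x',\ y'\big).$$
This is again a start.

*Markov property.* We claim that for $j+\ell\le\Lambda$,
$$F_{j+\ell}(\mathfrak s)=\mathbb E\big[\mathbb 1\{\text{survival}\}\,F_j(\mathfrak s')\big].\tag{6}$$
Write $\tilde H_{j+\ell}$ as a sum over trajectories $(y_1,\dots,y_\ell)$. Each term is the probability of the trajectory times $\tilde H_j(x',y';\eta)$. Apply the Mecke formula to the Poisson points of the trajectory, so that its positions become fixed. Only nearly straight trajectories, which satisfy (5), contribute.

The probability of such a trajectory depends only on $\eta$ in $\bigcup_{i<\ell}B(y_i,4)$, where $y_0=y$. Let $R$ be the part of the dependence region of $\tilde H_j(x',y';\cdot)$ that lies outside $B(y',6)$. Points of $R$ are ahead of $y'$ in the direction of $(x',y')$. Points of the earlier balls that are ahead of $y'$ lie in $B(y',5)$. So $R$ is disjoint from those balls.

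The set $R$ also lies in the tube of $\mathfrak s$, so it is disjoint from $U$. Integrating out the independent Poisson process on $R$ turns $\tilde H_j(x',y';\eta)$ into $F_j(\mathfrak s')$. Reversing the Mecke formula gives (6).

*Goodness is preserved.* Let $\mathfrak s$ be good. The probe survives with probability at least $1-e^{-\Lambda}$. By (5), $B(y',6)$ lies in the tube, where the completion is Poisson. By Lemma 10, except with probability $e^{-4\Lambda}$, all sets $E\cap B(y',6)$ have count error at most $\varepsilon k/8$. Here $E$ is as in the definition of regularity, and the bound is uniform in the position of $y'$.

On this event, apply Lemma 10 to the sets $E\setminus B(y',6)$ in a new completion. It shows that $\mathfrak s'$ is good.

*Coupling.* Take two good starts. Move them by isometries so that both have $y=0$ and $u=e_1$. Use the same Poisson process on their common tube. With probability at least $1-2e^{-\Lambda}$, both completions are regular on $B(0,\Lambda)$. Fix such completions.

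In either one, let $Q_i=\eta\cap B(ie_1/4,\theta/100)$. Suppose that $y_1\in Q_1,\dots,y_i\in Q_i$, and let $u_i$ be the current direction. Then $y_i+u_i/4$ is within $\theta/20$ of $(i+1)e_1/4$. By Lemma 6(b), every point of $Q_{i+1}$ is a possible next head.

By regularity and (1), $|Q_{i+1}|\ge c\theta^dk$, while there are at most $C\theta^dk$ possible next heads. Each pair in $Q_{\ell-1}\times Q_\ell$ is therefore reached with probability at least $c/(|Q_{\ell-1}||Q_\ell|)$.

The sets $Q_{\ell-1}$ and $Q_\ell$ lie in the tube, as do the balls of radius 6 around points of $Q_\ell$. So they are the same in both completions. We can thus couple the two probes to produce the same $\mathfrak s'$ with probability at least a constant $c_0>0$.

*Contraction.* Let $\gamma_j$ be the oscillation of $F_j$ over good starts, so that $\gamma_j\le1$. The three preceding steps give the Doeblin inequality
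$$\gamma_{j+\ell}\le(1-c_0)\gamma_j+Ce^{-\Lambda}.$$
Iterating gives $\gamma_\Lambda\le e^{-c\Lambda}$. Take $\beta$ to be the value of $F_\Lambda$ at any good start. ∎

We now allow the intensity to vary.

**Lemma 9.** *Let $(U,\zeta,x,0)$ be a start with direction $u$, and let $g$ satisfy (2). Let $\eta^g$ be the union of $\zeta$ and a Poisson process of intensity $\lambda e^g$ on $B(0,\Lambda)\setminus U$. Suppose that $\eta^g$ is strongly regular on $B(0,\Lambda)$ with probability at least $1-e^{-2\Lambda}$. Then*
$$\mathbb E\,\tilde H_\Lambda(x,0;\eta^g)=\beta+\kappa\langle\nabla g(0),u\rangle+O(r/\Lambda).$$

**Proof.** Couple $\eta^g$ and $\eta^0$ so that their symmetric difference is Poisson with intensity at most $Cr\Lambda\lambda$. By Lemma 10, except with probability $e^{-4\Lambda}$, this difference has at most $\varepsilon k/2$ points in every ball of radius 2. So the start is good.

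Let $a=(\Lambda-1)u/4$ and $b=\Lambda u/4$. The ball $B(b,4)$ lies in the tube, so Lemma 7 applies to both processes. Define
$$Y(\eta)=\big(\tilde H_\Lambda(x,0;\eta)-T^*(a,b)\big)\,\mathbb 1\{\eta\text{ is regular on }B(0,\Lambda)\}.$$
By (5) and Lemma 6(c), $|Y|\le C\Lambda^2\theta\varepsilon$.

Since $|T^*|\le\eta(B(b,2))^2/k^2$, the ideal reading has a bounded second moment. Removing the indicator therefore changes the mean of $Y$ by at most $Ce^{-\Lambda/2}$. Lemmas 7 and 8 now give
$$\mathbb E\,Y(\eta^0)=\beta+O(r\varepsilon),\qquad \mathbb E\,\tilde H_\Lambda(x,0;\eta^g)=\kappa\langle\nabla g(0),u\rangle+\mathbb E\,Y(\eta^g)+O(r\varepsilon).$$

By fact (P3) in Appendix B, the total variation distance between $\eta^g$ and $\eta^0$ is at most $Cr\sqrt k\,\Lambda^{1+d/2}$. Hence
$$|\mathbb E\,Y(\eta^g)-\mathbb E\,Y(\eta^0)|\le C\Lambda^4\theta\,(k^{-1/2}+r)\min\{1,r\sqrt k\,\Lambda^{1+d/2}\}\le Cr\theta\Lambda^{5+d/2}\le Cr/\Lambda.\qquad∎$$

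#### A.1.5 Proof of Lemma 5

By the Mecke formula and a union bound, it suffices to treat fixed points $o,q$ added to $\eta$, with $o$ deep. Lengths are in the units of $o$, except that a guarded probe uses the units of its starting head.

**The exploration.** Call a step $(x,y)$ *local* if both endpoints have neighbor radius at most $3/2$. The local steps out of $x$, and their lengths, are determined by $\eta\cap B(x,3)$. In this proof we define $\Delta$ and $\Pi_t$ using only local steps, and we set $\Pi_t=\emptyset$ unless $\Delta(o,q)\in[L,2L]$. We also replace $H_y$ by its guarded version $\tilde H_y$. On $\mathcal G$, these changes do not affect $M(o,q)$.

Let
$$U_t=\bigcup_{v:\,\Delta(o,v)\le t}B(v,3),$$
and let $\mathcal F_t$ be generated by $U_t$ and $\eta\cap U_t$. Dijkstra's algorithm reveals $U_t$ one ball at a time, so $U_t$ is a stopping set. By (P2), given $\mathcal F_t$, the process outside $U_t$ is Poisson with its original intensity. The steps launched at time $t$ are $\mathcal F_t$-measurable, because $2L+L/\Lambda\le t$.

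Let $\mathcal G_t=\{\mathbb P(\mathcal G^c\mid\mathcal F_t)\le e^{-2\Lambda}\}$. Markov's inequality gives $\mathbb P(\mathcal G_t^c)\le e^{-2\Lambda}$. Every $\mathcal F_t$-measurable consequence of $\mathcal G$ holds almost surely on $\mathcal G_t$. This includes Lemma 4(b) and (c).

**Conditional means.** On $\mathcal G_t$, Lemma 4(c) shows that $U_t$ misses the tube of each launched step $(x,y)$. So $(U_t,\eta\cap U_t,x,y)$ is a start in the units of $y$. The definition of $\mathcal G_t$ supplies the regularity hypothesis of Lemma 9.

Apply that lemma with $\nabla g(0)=\varrho(y)\nabla f(y)$. By Lemma 4(b), $u=e+O(1/\Lambda)$. In the original coordinates, $|y-o|=O(\Lambda^{-4})$. Therefore
$$\mathbb E[\tilde H_y\mid\mathcal F_t]=\beta+\kappa\varrho(o)\langle\nabla f(o),e\rangle+O(r/\Lambda)\qquad(y\in\Pi_t).\tag{7}$$

**Fluctuations.** Let
$$S_t=\mathbb 1_{\mathcal G_t}\sum_{y\in\Pi_t}\big(\tilde H_y-\mathbb E[\tilde H_y\mid\mathcal F_t]\big).$$
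Partition space into cubes of side $2\Lambda$, and color them with $2^d$ colors by coordinate parity. On $\mathcal G_t$, each cube contains at most $Ck\Lambda^d$ points of $\Pi_t$. Probes from different cubes of the same color depend on disjoint regions, so they are conditionally independent. Also, $|\tilde H_y|\le C\varepsilon$.

Hoeffding's lemma within each color and Hölder's inequality across colors give, for all real $\sigma$,
$$\mathbb E[e^{\sigma S_t}\mid\mathcal F_t]\le\exp\big(C_1\sigma^2\varepsilon^2k\Lambda^d|\Pi_t|\big).$$

Let $I_t$ indicate that $U_{t+\Lambda}$ contains the dependence regions of all probes launched at time $t$. On $\mathcal G$, each point of such a region is within distance 1 of a vertex $v$ with $|v-y|\le\Lambda/2$. By Lemma 4(a), $\Delta(o,v)\le t+\Lambda$. So $I_t=1$ on $\mathcal G$.

The variable $I_t\exp(\sigma S_t-C_1\sigma^2\varepsilon^2k\Lambda^d|\Pi_t|)$ is $\mathcal F_{t+\Lambda}$-measurable, and its mean given $\mathcal F_t$ is at most 1. The product over $t\in\mathcal T$ therefore has mean at most 1.

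Take $\sigma=\pm r/(\varepsilon^2k\Lambda^{d+1})$, and let $m=\sum_t|\Pi_t|$. By Markov's inequality, on $\mathcal G$ and outside an event of probability $2e^{-\Lambda}$,
$$\frac1m\Big|\sum_tS_t\Big|\le\frac{C_1r}{\Lambda}+\frac{\varepsilon^2k\Lambda^{d+2}}{rm}.$$
Lemma 4(b) gives $m\ge ck(L/\Lambda)^d=ck(r\Lambda^5)^{-d}$. So the last term is at most $C\varepsilon^2\Lambda^{6d+2}r^{d-1}$. This is at most $r/\Lambda$, by (1) and because $d\ge2$. Combining this with (7) on $\mathcal G\cap\bigcap_t\mathcal G_t$ proves the lemma. ∎

### A.2 Proof of Theorem 2

We reveal the left-to-right order of the vertices, which can only help the estimator. The graph is then a scale-invariant function of the spacings $S_1,\dots,S_{n-1}$. Let $E_i$ be independent standard exponentials.

**Two hypotheses.** Under the first hypothesis, $s=0$. Up to scale, we may then take $S_i=E_i$.

For the second, let $Z_1<\dots<Z_{2n}$ be the order statistics of $2n$ standard exponentials, and put $s=Z_{n+1}$. Given $s$, the points $Z_1/s,\dots,Z_n/s$ are the order statistics of a sample from $p_s$. Moreover, $s\to\log2$ in probability. By the representation of Rényi (1953), up to scale, $S_i=E_i/(2n-i)$.

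We interpolate by setting $S_i=E_ie^{-\tau\alpha_i}$, where $\alpha_i=\log(2n-i)$ and $\tau\in[0,1]$. Let $\varphi$ be any function of the graph with $|\varphi|\le1$, and put $W_b=\sum_{i>b}(1-E_i)$. Differentiating the likelihood and summing by parts gives
$$\frac d{d\tau}\mathbb E\varphi=\alpha_1\mathbb E[\varphi W_0]+\sum_{b=1}^{n-2}(\alpha_{b+1}-\alpha_b)\,\mathbb E[\varphi W_b].\tag{8}$$
Here $|\alpha_{b+1}-\alpha_b|\le1/n$.

**Integration by parts.** Let $\partial_b$ denote the derivative at $v=0$ when all $S_i$ with $i>b$ are multiplied by $e^v$. If $\Psi$ is bounded and Lipschitz along this flow, differentiating the exponential densities gives
$$\mathbb E[\Psi W_b]=-\mathbb E[\partial_b\Psi].\tag{9}$$
In particular, $\mathbb E[\varphi W_0]=0$ by scale invariance.

For $1\le a\le k$, the $a$th point to the left of a vertex is its neighbor exactly when the $(k+1-a)$th point to the right is farther or absent. The same holds with the sides exchanged. So the graph is determined by the signs of certain log-ratios. Each compares the two parts of a split window of $k+1$ consecutive spacings.

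At most $k^2$ of these log-ratios change under the flow at $b$, namely those whose window contains both $S_b$ and $S_{b+1}$. Each changes at speed at most 1. Let $g_b$ be the smallest of their absolute values, with $g_b=\infty$ if there are none. Put
$$\chi_b=\min(1,g_b/w),\qquad w=k^{-5/2}/8.$$
Then $\chi_b$ vanishes wherever $\varphi$ jumps along the flow, and $|\partial_b\chi_b|\le1/w$.

A sum of $a\le k$ spacings is a Gamma$(a,1)$ variable times an independent factor. The logarithm of that Gamma variable has density at most $a^ae^{-a}/(a-1)!\le\sqrt k$. Each log-ratio therefore has density at most $\sqrt k$, and
$$\mathbb P(\chi_b<1)\le2wk^{5/2}=1/4.$$

Fix $b$. Put $b_j=b+j(2k+2)$ and $P_j=\prod_{l<j}(1-\chi_{b_l})$. The variables $\chi_{b_l}$ are independent, so $\|P_j\|_2\le2^{-j}$. Also, $P_j$ depends only on spacings with index at most $b_j$.

Applying (9) at $b_j$ to $\Psi=\varphi P_j\chi_{b_j}$ gives
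$$\mathbb E[\varphi P_jW_{b_j}]=\mathbb E[\varphi R_{b,j}]+\mathbb E[\varphi P_{j+1}W_{b_{j+1}}],$$
where
$$R_{b,j}=-P_j\,\partial_{b_j}\chi_{b_j}+P_{j+1}(W_{b_j}-W_{b_{j+1}}).$$
Since $W_{b_j}=0$ for large $j$, we obtain $\mathbb E[\varphi W_b]=\sum_j\mathbb E[\varphi R_{b,j}]$. The case $\varphi=1$ shows that $\sum_j\mathbb ER_{b,j}=0$, so we may center each $R_{b,j}$.

**Total variation.** We have $0\le P_{j+1}\le P_j$, and $P_j$ is independent of $W_{b_j}-W_{b_{j+1}}$. Hence
$$\|R_{b,j}\|_2\le2^{-j}\big(1/w+\sqrt{2k+2}\big)\le C2^{-j}k^{5/2}.$$
Moreover, $R_{b,j}$ and $R_{b',j}$ are independent when $|b-b'|>C(j+1)k$. By (8) and the Cauchy–Schwarz inequality,
$$\Big|\frac d{d\tau}\mathbb E\varphi\Big|\le\sum_{j\ge0}\big(Cn^{-2}\cdot n(j+1)k\cdot4^{-j}k^5\big)^{1/2}\le\frac{Ck^3}{\sqrt n}.$$
So the total variation distance between the two graph laws tends to zero.

**Separation.** Consider the ratio
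$$\frac{X_{(\lfloor n/2\rfloor)}-X_{(1)}}{X_{(n)}-X_{(1)}},$$
which is invariant under similarities. It converges in probability to $1/2$ under the first hypothesis, and to $\log(4/3)/\log2<0.42$ under the second. An embedding with $\mathrm{err}_X\le1/100$ determines it to within $0.03$.

Similarly, $f(X_{(1)})-f(X_{(n)})$ converges to 0 or to $\log2$, and $\mathrm{err}_f\le1/100$ determines it to within $0.02$.

Either estimator thus yields a test between the hypotheses. The two error probabilities of any test sum to at least $1-o(1)$. Since $s\in[0,1]$ with probability $1-o(1)$ under the second hypothesis, the theorem follows. ∎

## Appendix B. Auxiliary Technical Results

We use three standard facts about a Poisson process $\eta$ with intensity function $\nu$.

**(P1) The Mecke formula** (Last and Penrose, 2017, Theorem 4.4). For nonnegative or integrable $\Phi$, summing over tuples of distinct points,
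$$\mathbb E\sum_{x_1,\dots,x_j\in\eta}\Phi(x_1,\dots,x_j;\eta)=\int\mathbb E\,\Phi(x_1,\dots,x_j;\eta\cup\{x_1,\dots,x_j\})\prod_i\nu(x_i)\,dx_i .$$

**(P2) The strong Markov property** (see Zuyev, 1999). Let $U$ be a compact stopping set. This means that for each compact $K$, the event $\{U\subset K\}$ is determined by $\eta\cap K$. Given $U$ and $\eta\cap U$, the process $\eta\setminus U$ is Poisson with intensity $\nu$ on $U^c$.

**(P3) Total variation.** Poisson processes with integrable intensities $\nu$ and $\nu'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt\nu-\sqrt{\nu'})^2)$. Their total variation distance is therefore at most $(\int(\sqrt\nu-\sqrt{\nu'})^2)^{1/2}$.

**Lemma 10.** *Fix $C_0$, and take the parameters of Appendix A.1. Let $\eta$ be Poisson with intensity at most $C_0k$ on a set of diameter at most $C_0n$. For large $n$, with probability at least $1-e^{-4\Lambda}$,*
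$$|\eta(E)-\mathbb E\eta(E)|\le\varepsilon k/8$$
*for all sets $E$ of the form $B_1\cap B_2\cap B_3$ or $(B_1\cap B_2)\setminus B_3$, where the $B_i$ are balls of radius at most $C_0$.*

**Proof.** Round the centers and radii to a grid of mesh $1/n$, enlarging or shrinking each ball as needed. This places each $E$ between two sets from a family of size $n^{O(1)}$, whose expected counts differ by $O(k/n)$. Each set in the family has expected count $O(k)$. By the Chernoff bound, its count deviates by more than $\varepsilon k/16$ with probability at most $2e^{-c\varepsilon^2k}\le2e^{-c\Lambda^4}$. A union bound completes the proof. ∎
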